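# Sequential Model Averaging Without Early Stopping: Consistency and the Exact Order of Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential model averaging (SMA) fits a linear model with $n$ observations and $p$ predictors by repeatedly averaging univariate regressions with BIC weights. Its consistency theorem (Lan et al. (2018)) gives no rate and assumes a property of the random weights. We remove that assumption and bound the error at every step. For correlated Gaussian predictors and an approximately sparse signal, SMA is consistent for all sufficiently large numbers of steps if and only if $\min(p/n,n/p)\to0$. When $p/n\to\infty$, we give matching upper and lower bounds on the error due to overfitting. It grows almost linearly for $\{n/\log(p/n)\}^{3/2}$ steps and then stays of order $\log^{-2}(p/n)$, even in the limit where SMA interpolates the data. The corresponding order for basis pursuit is $\log^{-1}(p/n)$.

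**Key words and phrases:** Benign overfitting, boosting, Gaussian comparison, sequential model averaging.

## 1. Introduction

When predictors outnumber observations, an average over all submodels is too expensive to compute. One remedy is to average a short list of models with cross-validated weights; see Ando and Li (2014) and Wan, Fang and Jiang (2025). Another is the SMA algorithm of Lan et al. (2018). It averages the null model and all univariate models using the extended BIC of Chen and Chen (2008), and repeats this on the residuals. Theorem 5 of Lan et al. (2018) states that SMA is consistent as $n$ and the number of steps $K$ diverge, provided the weights outside a small model are uniformly negligible. That hypothesis concerns the output of the algorithm, and it can fail even for independent Gaussian predictors (Remark 1).

The closest relative of SMA is $L_2$-boosting. Bühlmann (2006) proved its consistency in high dimensions, and Luo, Spindler and Kueck (2022) obtained rates. Both results require early stopping.

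Estimators that fit the data exactly have been studied separately. For isotropic Gaussian predictors, Wang, Donhauser and Yang (2022) showed that the minimum $\ell_1$-norm interpolator, or basis pursuit, has squared error asymptotic to $\sigma^2/\log(p/n)$; see also Kur and Pathak (2026). Su, Li and Liu (2026) took basis pursuit as the limit of boosting and obtained the same order under pure noise. For a one-sparse signal, a suitably chosen $\ell_q$ norm gives faster rates (Donhauser et al. (2022)). These analyses start from the norm that the estimator minimizes, and no such description is available for SMA.

We analyze the unmodified SMA algorithm along its whole path, with no assumption on its weights. We find the order of its overfitting error as a function of $K$, and a necessary and sufficient condition for consistency without early stopping. Its limit improves on basis pursuit by a factor of order $\log(p/n)$, and our bounds allow a signal and any well-conditioned covariance matrix. To our knowledge, these are the first rates for SMA.

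Section 2 states the results and Section 3 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Sequential Model Averaging

### 2.1. Model and algorithm

We observe $n$ independent copies of $Y_i=X_i^\top\beta_0+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i\in\mathbb R^p$. The response and each predictor have mean zero and variance one, and $\Sigma=\mathrm{cov}(X_i)$. In matrix form, $\mathbb Y=\mathbb X\beta_0+\varepsilon$, and $\mathbb X_j$ is the $j$-th column of $\mathbb X$. All parameters may depend on $n$.

Start from $\hat\beta^0=0$. For $k\ge0$, put $\mathbb Y_k=\mathbb Y-\mathbb X\hat\beta^k$ and $\rho_{kj}=\mathbb X_j^\top\mathbb Y_k/(\|\mathbb X_j\|\|\mathbb Y_k\|)$. With $\psi(t)=(1-t^2)^{-n/2}$, the SMA update is
$$
Z_k=\sqrt n\,p+\sum_{j=1}^p\psi(\rho_{kj}),\qquad w_{kj}=\frac{\psi(\rho_{kj})}{Z_k},\qquad \hat\beta^{k+1}_j=\hat\beta^k_j+w_{kj}\frac{\mathbb X_j^\top\mathbb Y_k}{\|\mathbb X_j\|^2}.
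$$
The null model has weight $w_{k0}=\sqrt n\,p/Z_k$. If some $|\rho_{kj}|$ equal one, those indices share all the weight. If $\mathbb Y_k=0$, the estimate no longer changes.

Define
$$
s=1+\|\beta_0\|_1^2,\qquad \kappa=\frac{\log(np)}{\log n},\qquad b=\Big\{\frac{s\log(np)}{n}\Big\}^{1/4}.
$$
We use the following conditions.

(C1) For positive constants $\sigma_0,C_1,C_2$, we have $\sigma\ge\sigma_0$ and $P(|X_{ij}|>t)\le C_1e^{-C_2t^2}$ for all $j$ and $t>0$.

(C2) The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

(C3) $X_i\sim N(0,\Sigma)$.

(C4) $\kappa^2b\to0$.

The tail and eigenvalue bounds are those of Lan et al. (2018). Under (C2), their approximate sparsity condition with model $\mathcal M_n$ implies $s=O(|\mathcal M_n|)$. If $p$ is polynomial in $n$, (C4) reduces to $s\log n=o(n)$. For $p=n^a$ with $a>1$, this is the scaling that any uniformly consistent estimator requires (Raskutti, Wainwright and Yu (2011)). For bounded $s$, (C4) allows $\log p=n^a$ with $a<1/9$.

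Below, $c$ and $C$ are positive constants that depend only on those in (C1) and (C2). "With high probability" means with probability tending to one. By (C2), all error bounds also hold for the excess prediction risk $(\hat\beta^K-\beta_0)^\top\Sigma(\hat\beta^K-\beta_0)$.

### 2.2. Fitting capability

The early steps behave like those of a greedy algorithm, and their analysis does not need Gaussian predictors.

**Theorem 1.** *If (C1) and (C2) hold and $s^2\log(np)=o(n)$, then with high probability, for all $K\ge1$,*
$$
\|\hat\beta^K-\beta_0\|^2\le C\Big[(s/K)^{1/3}+(s+K)\{\log(np)/n\}^{1/2}\Big].
$$

Thus SMA is consistent for $s\ll K\ll\{n/\log(np)\}^{1/2}$. For bounded $s$, such $K$ exist whenever $\log p=o(n)$.

### 2.3. Overfitting resistance

Our main result covers every $K$. For $1\le K\le\infty$, let
$$
K^*=\Big\{\frac{n}{\log(p/n)}\Big\}^{3/2},\qquad m_K=\frac{\min(K,K^*)}{\sqrt n},\qquad V_K=\frac{m_K}{n\sqrt{\log(p/m_K)}}.
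$$

**Theorem 2.** *Suppose (C1)–(C4) hold and $p/n\to\infty$.*

*(i) With high probability, $\hat\beta^\infty=\lim_K\hat\beta^K$ exists, $\mathbb X\hat\beta^\infty=\mathbb Y$, and simultaneously for all $1\le K\le\infty$,*
$$
\|\hat\beta^K-\beta_0\|^2\le C\{(s/K)^{1/3}+\kappa b+\log^{-2}(p/n)\}.
$$

*(ii) For each deterministic sequence $1\le K=K_n\le\infty$, with high probability,*
$$
cV_K-C\kappa b\le\|\hat\beta^K-\beta_0\|^2\le C\{(s/K)^{1/3}+\kappa b+V_K\}.
$$

*(iii) If also $\kappa b\log^2(p/n)\to0$, then with high probability, simultaneously for all $K^*\le K\le\infty$,*
$$
\frac{c}{\log^2(p/n)}\le\|\hat\beta^K-\beta_0\|^2\le\frac{C}{\log^2(p/n)}.
$$

For example, let $s$ be bounded and $p=n^a$ with $a>1$. The squared error has exact order $K/(n^{3/2}\sqrt{\log n})$ for $n^{5/4}\log n\le K\le K^*$, and exact order $\log^{-2}n$ afterwards. Since part (i) is simultaneous in $K$, it applies to any data-driven stopping rule.

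### 2.4. Estimation consistency

We can now say exactly when no upper limit on $K$ is needed.

**Theorem 3.** *Suppose (C1)–(C4) hold. Then $\|\hat\beta^{K_n}-\beta_0\|\to_p0$ for every integer sequence with $K_n/s\to\infty$ if and only if $\min(p/n,n/p)\to0$.*

For bounded $s$, this is the conclusion of Theorem 5 of Lan et al. (2018), with the assumption on the weights replaced by a necessary and sufficient condition on $n$ and $p$.

**Remark 1.** That assumption reads $|\mathcal M_n^c|\sup_{k\ge1}\sum_{j\in\mathcal M_n^c}w_{kj}^2\to0$, where $|\mathcal M_n|=o(n)$. Take $\beta_0=0$, $\Sigma=I$ and $p\ge n^2$, under (C3) and (C4). The variables $z_j=\mathbb X_j^\top\varepsilon/\|\varepsilon\|$ are independent standard normals. With high probability,
$$
\max_jz_j^2\le2\log p,\qquad\sum_je^{z_j^2/2}\le p\log p,\qquad\max_{j\in\mathcal M_n^c}e^{z_j^2/2}\ge p/\log p.
$$
The estimates in the proof of Lemma 3 then give $\psi(\rho_{1j})\sim\psi(\rho_{0j})\sim e^{z_j^2/2}$ uniformly in $j$. Hence the quantity assumed to vanish is at least $cp/(n\log^2p)\to\infty$. Theorems 2 and 3 cover this case.

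**Remark 2.** Condition (C3) cannot simply be deleted. Let $p>n$ and $X_i=\eta_iG_i$, where $G_i\sim N(0,I)$ and, independently, $\eta_i^2$ is uniform on $\{p^{-2},2-p^{-2}\}$. This design satisfies (C1) and (C2). The residuals tend to zero as $K\to\infty$ (Section S5), so $\liminf_K\|\hat\beta^K-\beta_0\|\ge\max_i|\varepsilon_i|/\|X_i\|\to_p\infty$. Barzilai and Shamir (2026) show that basis pursuit can also fail for sub-Gaussian predictors.

## 3. Concluding Remarks

Once the signal has been fitted, the null model receives almost all the weight, and SMA spreads the remaining noise over many predictors in small steps. Theorem 2 gives the order of the resulting error.

We do not claim that the terms $(s/K)^{1/3}$ and $\kappa b$ are sharp, so the best error attainable by early stopping remains open. The leading constant in Theorem 2(iii) is also open. Finally, Lan et al. (2018) allow $\log p=n^a$ for every $a<1$. We reach that range only in Theorem 1.

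## Supplementary Materials

### S1. The greedy stage and proof of Theorem 1

Throughout, $n$ is large. Put $\mu=12\{\log(np)/n\}^{1/2}$, and note that $\mu\sqrt s=12b^2$ and $b\ge n^{-1/4}$. Let $d_j=\|\mathbb X_j\|/\sqrt n$, let $U$ have columns $x_j=\mathbb X_j/\|\mathbb X_j\|$, and let $\bar\varepsilon=\varepsilon/\sqrt n$. Write
$$
v_k=\hat\beta^k-\beta_0,\quad\theta_k=(d_jv_{kj})_j,\quad r_k=\mathbb Y_k/\sqrt n=\bar\varepsilon-U\theta_k,\quad R_k=\|r_k\|,\quad c_k=U^\top r_k.
$$
Then $\Delta_k=\theta_{k+1}-\theta_k=(w_{kj}c_{kj})_j$. Set $\omega_k=1-w_{k0}$, $\ell_k=\|\Delta_k\|_1$ and $q_k=\sum_jw_{kj}c_{kj}^2$. By the Cauchy–Schwarz inequality,
$$
\|U\Delta_k\|^2\le\ell_k^2\le\omega_kq_k,\qquad R_k^2-R_{k+1}^2=2q_k-\|U\Delta_k\|^2\ge q_k.\tag{S.1}
$$

Under the hypotheses of any of the theorems, Bernstein's inequality and normal tail bounds show that, with high probability,
$$
\|\mathbb X^\top\mathbb X/n-\Sigma\|_{\max}\le C\mu,\quad\|U^\top\bar\varepsilon\|_\infty\le\mu,\quad\big|\|\bar\varepsilon\|^2-\sigma^2\big|\le\mu,\quad\|U\theta_0\|^2\le2.
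$$
The last bound follows from the first when $\mu s\to0$, and from a chi-squared bound under (C3). We work on this event. On it, $d_j^2=1+O(\mu)$ and $R_k\le3$.

Define
$$
D_k=\|U\theta_k\|^2,\qquad B_k=2\sqrt s+\sum_{i<k}\ell_i,\qquad\mathcal E_k=D_k+\mu B_k.
$$
Then $\|\theta_k\|_1\le B_k$ and $\|v_k\|_1\le2B_k$. Expanding $r_k=\bar\varepsilon-U\theta_k$ gives
$$
|R_k^2-\sigma^2|\le3\mathcal E_k,\qquad\|c_k\|_\infty^2\le(\mu+\sqrt{D_k})^2\le2\mathcal E_k.\tag{S.2}
$$

**Lemma 1.** *For all $k\ge0$,*
$$
\mathcal E_{k+1}+q_k/2\le\mathcal E_k+5\mu^2\omega_k,\tag{S.3}
$$
*and for all $k\ge1$,*
$$
D_k\le2\mu B_k+\min\{2,C(s/k)^{1/3}\}.\tag{S.4}
$$
*There is an index $T_0\le Cbn$ with $\mathcal E_{T_0}\le Cb$.*

*Proof.* We first show that $\ell_k\ge\|c_k\|_\infty-\mu$, and may assume the right side is positive. If $|c_{kj}|\le\|c_k\|_\infty-\mu/2$, then
$$
\psi(\rho_{kj})/\max_i\psi(\rho_{ki})\le e^{-n\mu^2/72}=(np)^{-2}.
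$$
The same bound holds with $\psi(0)=1$ in the numerator. These indices and the null model therefore have total weight at most $2n^{-3/2}$. Hence $\ell_k\ge(1-2n^{-3/2})(\|c_k\|_\infty-\mu/2)\ge\|c_k\|_\infty-\mu$.

Since $U^\top U\theta_k=U^\top\bar\varepsilon-c_k$, we obtain
$$
D_k\le B_k(\ell_k+2\mu),\qquad D_{k+1}\le D_k-q_k+2\mu\ell_k.
$$
The second inequality and $3\mu\ell_k\le q_k/2+5\mu^2\omega_k$ give (S.3).

For $g_k=D_k-2\mu B_k$, the two inequalities give $g_k\le B_k\ell_k$ and $g_{k+1}\le g_k-\ell_k^2$. This is the recursion of DeVore and Temlyakov (1996). It implies
$$
g_{k+1}B_{k+1}\le(g_k-\ell_k^2)(B_k+\ell_k)\le g_kB_k\le\dots\le2B_0.
$$
While $g_k>0$, it follows that $g_{k+1}\le g_k-g_k^4/(4B_0^2)$. So $g_k^{-3}$ increases by at least $3/(4B_0^2)$ per step as long as the sequence stays positive. This proves (S.4).

Let $T_0$ be the first $k$ with $g_k\le b$. Then $T_0\le Cs/b^3\le Cbn$. For $k<T_0$ we have $\mu B_k\le2\mu B_0/b=48b$. Since $\ell_k\le3$ and $\mu B_0=24b^2$, we get $\mathcal E_{T_0}=g_{T_0}+3\mu B_{T_0}\le Cb$. ∎

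*Proof of Theorem 1.* By (S.1), $\sum_k\ell_k^2\le9$, so $B_K\le2\sqrt s+3\sqrt K$. Combine (S.4) with $\tau_{\min}\|v_K\|^2\le D_K+C\mu B_K^2$. ∎

### S2. The transition to small steps

From now on assume (C1)–(C4). Condition (C4) implies $\log(np)\le n^{1/8}$ for large $n$. Define
$$
\Psi(t)=(1-t^2)^{1-n/2},\qquad P_k=\sum_j\Psi(\rho_{kj}),\qquad T=\inf\{k\ge T_0:P_k\le n^{1/4}p\}.
$$

**Lemma 2.** *With high probability, $T\le Cbn^{5/4}$ and $\mathcal E_T\le C\kappa b$.*

*Proof.* We apply an information-complexity argument (Barron and Cover (1991); Zhang (2006)) to a randomized version of the path. The first $T_0$ steps are represented by Maurey's sampling device (Pisier (1981)).

Choose a deterministic $J=\lceil Cb/\mu^2\rceil$ such that $\|\theta_{T_0}\|_1\le J\mu$, and let $\mathbf e_j$ be the coordinate vectors. Let $\pi_N$ be the joint law of $J+N$ independent vectors, defined as follows. The first $J$ are uniform on $\{0,\pm\mu\mathbf e_1,\dots,\pm\mu\mathbf e_p\}$. Each of the others is zero with probability $1-n^{-1/4}$, and otherwise equals $t\mathbf e_j$ with $j$ uniform and $t\sim N(0,n^{-3/4})$. Write $\vartheta$ for the sum of all $J+N$ vectors. Given $\mathbb X$, the variable
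$$
\Lambda_N=E_{\pi_N}\exp\Big\{\frac n{2\sigma^2}\big(\|\bar\varepsilon\|^2-\|\bar\varepsilon-U\vartheta\|^2\big)\Big\}
$$
has mean one. With high probability, therefore, $\Lambda_N\le n^3$ for all $N\le n^2$. By Jensen's inequality, every law $\nu$, including one that depends on the data, then satisfies
$$
\frac n{2\sigma^2}\big(\|\bar\varepsilon\|^2-E_\nu\|\bar\varepsilon-U\vartheta\|^2\big)\le\mathrm{KL}(\nu\|\pi_N)+3\log n.\tag{S.5}
$$

Take a finite $K$ with $T_0<K\le T$. Let $W$ and $Q$ be the sums of $\omega_k$ and $q_k$ over $T_0\le k<K$, and put $x=\mu^2W$. Suppose that
$$
x\le A\kappa b+\mu^2\tag{S.6}
$$
for a constant $A$ chosen below. Then $x=o(1)$. Since $\psi\ge\Psi$, each of these steps has $\omega_k\ge n^{-1/4}/2$, so $N=K-T_0\le n^2$. By (S.3), $Q$ and all $\mathcal E_k$ with $T_0\le k\le K$ are at most $C(b+x)$. By (S.2),
$$
\log\psi(\rho_{kj})\le\frac{nc_{kj}^2}{2(R_k^2-c_{kj}^2)}\le\frac{nc_{kj}^2}{2\sigma^2}\{1+C(b+x)\}.
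$$

Choose $\nu$ to be a product law. The first $J$ vectors take values in the same finite set as before, with mean $\theta_{T_0}/J$. The vector for step $k$ is zero with probability $w_{k0}$. With probability $w_{kj}$ it equals $t\mathbf e_j$, where $t\sim N(c_{kj},1/n)$. Thus $E_\nu\vartheta=\theta_K$. Adding variances and using (S.1),
$$
E_\nu\|\bar\varepsilon-U\vartheta\|^2\le R_K^2+J\mu^2+\sum_k\Big(q_k+\frac{\omega_k}n-\|U\Delta_k\|^2\Big)\le\|\bar\varepsilon\|^2+Cb-Q+\frac Wn.
$$

The first $J$ vectors contribute at most $J\log(2p+1)\le Cnb$ to the divergence. Since $w_{kj}\le\psi(\rho_{kj})/(\sqrt n\,p)$, step $k$ contributes at most
$$
2n^{-1/4}+\sum_jw_{kj}\Big\{\log\psi(\rho_{kj})-\frac{\log n}4+\frac{\log n}8+\frac{n^{3/4}c_{kj}^2}2\Big\}.
$$
The last two terms in braces bound the divergence between the two normal laws. Using $2n^{-1/4}\le4\omega_k$ and $n^{-1/4}\le b$,
$$
\mathrm{KL}(\nu\|\pi_N)\le Cnb+\frac{nQ}{2\sigma^2}\{1+C(b+x)\}-W\Big(\frac{\log n}8-4\Big).
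$$

In (S.5) the terms $nQ/(2\sigma^2)$ cancel, leaving $W\log n\le Cn\{b+(b+x)^2\}$. Equivalently,
$$
x\le C_0\kappa\{b+(b+x)^2\},
$$
where $C_0$ does not depend on $A$. By (S.6) and (C4), $(b+x)^2=o(b)$. With $A=2C_0$, (S.6) therefore implies $x\le A\kappa b$.

Now $x$ starts at zero and increases by at most $\mu^2$ per step. By induction, $x\le A\kappa b$ for every finite $K$ with $T_0\le K\le T$. Hence $T-T_0\le2n^{1/4}A\kappa b/\mu^2\le Cbn^{5/4}$, and (S.3) bounds $\mathcal E_T$. ∎

The steps remain small after time $T$. To describe them, put
$$
f(t)=e^{t^2/2},\qquad F(z)=\sum_jf(z_j),\qquad S(z)=\sum_jz_j^2f(z_j),
$$
and let $u_k=r_k/R_k$, $z_k=\mathbb X^\top u_k$ and $h_k=R_k/Z_k$.

**Lemma 3.** *On the event of Lemma 2, every $k\ge T$ has $R_k>0$, $P_k\le n^{1/4}p$ and $Z_k\le2\sqrt n\,p$. Uniformly in $k\ge T$ and $j$,*
$$
v_{k+1,j}-v_{kj}=\frac{h_kf'(z_{kj})}{\sqrt n}\{1+O(n^{-1/4})\},\qquad R_k-R_{k+1}=\frac{h_kS(z_k)}n\{1+O(n^{-1/4})\}.\tag{S.7}
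$$

*Proof.* By (S.2), $R_T>0$. Suppose $R_k>0$ and $P_k\le n^{1/4}p$. Then $|\rho_{kj}|\le\mu/2$ and $\psi(\rho_{kj})\le2\Psi(\rho_{kj})$. Hence $Z_k\le2\sqrt n\,p$ and $\omega_k\le2n^{-1/4}$.

Let $a=\sum_jw_{kj}\rho_{kj}x_j$. We have $\|a\|\le n^{-1/4}\mu$, so $r_{k+1}=R_k(u_k-a)\ne0$. Write $a=a_0u_k+(1-a_0)\delta$ with $\delta\perp u_k$. Then $|a_0|\le1/2$, $\|\delta\|\le2n^{-1/4}\mu$, and
$$
u_{k+1}=(u_k-\delta)/\sqrt{1+\|\delta\|^2}.
$$
Since $\Psi(t)$ increases with $|t|$, we have $P_{k+1}\le\sum_j\Psi(\rho_{kj}-x_j^\top\delta)$.

Note that $\Psi'(t)=(n-2)t\psi(t)$. For $|t-\rho_{kj}|\le\|\delta\|$,
$$
|\log\psi(t)-\log\psi(\rho_{kj})|\le4n^{3/4}\mu^2=o(1),
$$
and so $\Psi''(t)\le Cn\log(np)\psi(\rho_{kj})$. Taylor's theorem gives
$$
P_{k+1}-P_k\le Z_k\|\delta\|^2\{-(n-2)(1-a_0)+Cn\omega_k\log(np)\}\le0.
$$
This completes the induction.

Finally, $z_{kj}=\sqrt n\,d_j\rho_{kj}$, so
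$$
\log\psi(\rho_{kj})=z_{kj}^2/2+O\{\mu\log(np)\}=z_{kj}^2/2+O(n^{-1/4}).
$$
Substituting this in the update gives the first part of (S.7). It also gives $q_k=R_kh_kS(z_k)\{1+O(n^{-1/4})\}/n$. The second part now follows from (S.1) and $R_{k+1}=R_k\{1+O(n^{-1/4})\}$. ∎

### S3. Gaussian inequalities

We use Gordon's (1988) inequality as stated in Theorem II.1(i) of Thrampoulidis, Oymak and Hassibi (2014). Let the matrix $G$ and the vectors $\mathbf g,\mathbf h$ have independent standard normal entries. If $x$ and $y$ range over compact sets and $\Gamma$ is continuous, then for every real $t$,
$$
P\Big[\min_x\max_y\{y^\top Gx+\Gamma(x,y)\}<t\Big]\le2P\Big[\min_x\max_y\{\|x\|\mathbf g^\top y+\|y\|\mathbf h^\top x+\Gamma(x,y)\}\le t\Big].\tag{S.8}
$$

Assume $p/n\to\infty$ and put $\lambda=\sqrt{\log(p/n)}$ and $\gamma=\sqrt{2/\pi}$. For a deterministic $m\in[\sqrt n,n]$, define $L>0$ and $V$ by
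$$
L^2e^{L^2/2}=p/m,\qquad V=m/(nL).
$$
Then $L^2\sim2\log(p/m)\to\infty$, $L/m\to0$ and $V\to0$. For fixed $M\ge0$, define the norm
$$
N_M(v)=n^{-1/2}\max\Big\{y^\top v:\ \|y\|_\infty\le L,\ F(y)\le p\Big(\gamma L+\frac{3-\gamma M}L\Big)\Big\}.
$$
Since $L^2\le2\log p$, we have $N_M(v_k)\le\mu B_k$.

Let $u=\varepsilon/\|\varepsilon\|$ and $\xi=\mathbb X^\top u$, so that $\xi\sim N(0,\Sigma)$. For a unit vector $\delta$, let $\alpha(\delta)=\{1-(u^\top\delta)^2\}^{1/2}$.

**Lemma 4.** *For each fixed $M\ge0$, with high probability, the following hold for all $v\in\mathbb R^p$ and all unit vectors $\delta\in\mathbb R^n$. The constants do not depend on $M$.*

*(a)* $n^{-1/2}\xi^\top v\le N_M(v)+C\sqrt{e^MV}\|v\|$.

*(b)* $(1-n^{-1/4})(\sigma^2+v^\top\Sigma v)^{1/2}\le n^{-1/2}\|\varepsilon-\mathbb Xv\|+N_0(v)+C\sqrt V\|v\|$.

*(c)* $F(\mathbb X^\top\delta)\ge p(\gamma L-1/L)-C\alpha(\delta)\,p\sqrt{n/(mL)}$.

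*(d)* $S(\mathbb X^\top\delta)\ge cp\lambda^3$.

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and put $z(t)=\xi\cos t+\xi'\sin t$ for $0\le t\le\pi/2$. If $\chi$ is continuous and piecewise $C^1$ with polynomially bounded derivative, then
$$
E\max_t\Big|\sum_j\chi(z_j(t))-pE\chi(\xi_1)\Big|\le C\{pE\chi'(\xi_1)^2\}^{1/2}.\tag{S.9}
$$
At $t=0$ this is the Gaussian Poincaré inequality. For the maximum, integrate the absolute derivative in $t$, using that $z'(t)\sim N(0,\Sigma)$ is independent of $z(t)$.

Let $\tilde f$ equal $f$ on $[-L,L]$ and follow its tangent lines outside. Direct integration gives
$$
E\tilde f(\xi_1)\ge\gamma L,\qquad pE\tilde f'(\xi_1)^2\le CpLe^{L^2/2}=\frac{Cp^2}{mL}=o(p^2/L^2).\tag{S.10}
$$

(a) Let $y$ be $\xi$ with each coordinate clipped to $[-l,l]$, where $l=L-M/L$. Then
$$
EF(y)\le\gamma p(l+1/l),\qquad E\|\xi-y\|^2\le2pe^{-l^2/2}/l^3\le Ce^Mm/L.
$$
By (S.9) and (S.10), the two variables differ from their means by $o_p(p/L)$ and $o_p(m/L)$, respectively. So with high probability $y$ is feasible in the definition of $N_M$, and $\|\xi-y\|^2\le Ce^MnV$. This proves (a).

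(b) The deduction of (b) from (a) is the optimistic-rate argument of Koehler et al. (2021) and Zhou et al. (2024). Write $\varepsilon-\mathbb Xv=Gx$ with $x=(\sigma,-\Sigma^{1/2}v)$. Apply (S.8) with $t=0$, $\|y\|=1$, $v$ in a closed ball, and
$$
\Gamma=\sqrt n\{N_0(v)+C\sqrt V\|v\|-(1-n^{-1/4})\|x\|\}.
$$
Here $\mathbf h^\top x=\sigma\mathbf h_0-\tilde\xi^\top v$ with $\tilde\xi\sim N(0,\Sigma)$. When (a) holds for $\tilde\xi$ with $M=0$, the maximum on the right of (S.8) is at least
$$
\|x\|(\|\mathbf g\|-|\mathbf h_0|-\sqrt n+n^{1/4}).
$$
This is positive on a high-probability event that does not depend on the ball. Letting the radius increase proves (b).

(c) and (d). Let $\varphi$ be even, convex and $C^1$, and affine on each side outside a bounded interval. Put $\Phi(z)=\sum_j\varphi(z_j)$. Suppose that, for deterministic $a$ and $A$, with high probability
$$
\min_t\Phi(z(t))>a,\qquad\max_t\|\nabla\Phi(z(t))\|\le A.
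$$
We claim that, with high probability,
$$
\Phi(\mathbb X^\top\delta)\ge a-2A\sqrt{n\tau_{\max}}\,\alpha(\delta)\quad\text{for all unit }\delta.\tag{S.11}
$$

By evenness we may take $u^\top\delta\ge0$. Given $\varepsilon$ and $\xi$, write
$$
\mathbb X^\top\delta=(1-\|x\|^2)^{1/2}\xi+\Sigma^{1/2}Gx,
$$
where $x\in\mathbb R^{n-1}$, $\|x\|=\alpha(\delta)$, and $G$ is standard Gaussian. Also $\Phi(z)=\max_y\{y^\top z-\Phi^*(y)\}$, where $y$ ranges over a compact cube on which the conjugate $\Phi^*$ is continuous. Apply (S.8), in the variables $x$ and $\Sigma^{1/2}y$, to the minimum of $\Phi(\mathbb X^\top\delta)+2A\sqrt{n\tau_{\max}}\|x\|$. On the right side, set $\xi'=\Sigma^{1/2}\mathbf g$ and $\|x\|=\sin t$, and choose $y=\nabla\Phi(z(t))$. The resulting value is at least
$$
\Phi(z(t))+A\sqrt{\tau_{\max}}(2\sqrt n-\|\mathbf h\|)\sin t.
$$
With high probability its minimum over $t$ exceeds $a$. Averaging over $\varepsilon$ and $\xi$ proves (S.11).

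For (c), take $\varphi=\tilde f\le f$. By (S.9) and (S.10), we can take $a=p(\gamma L-1/L)$. For $\chi=(\tilde f')^2$, the right side of (S.9) is at most
$$
C(pL^5e^{3L^2/2})^{1/2}=\frac{Cp^2}{mL}\sqrt{L/m}.
$$
So we can take $A=Cp/\sqrt{mL}$, and (c) follows.

For (d), let $\varphi(t)$ equal $t^2f(t)$ for $|t|\le\lambda/\sqrt2$ and follow its tangent lines outside. Then $\Phi\le S$ and $E\varphi(\xi_1)\ge c\lambda^3$. Everywhere, $\|\nabla\Phi\|\le A=C\sqrt p\,\lambda^3(p/n)^{1/4}$. Since $A\sqrt n=o(p\lambda^3)$, (S.9) and (S.11) give (d). ∎

### S4. Proof of Theorem 2

Fix $K$ and take $m=\max(m_K,\sqrt n)$. Note that $m\le n/\lambda^3$. If $m_K\ge\sqrt n$, then $V\asymp V_K$. Otherwise both $V$ and $V_K$ are at most $n^{-1/2}\le b$. It therefore suffices to prove (ii) with $V$ in place of $V_K$. We work on the events of Lemmas 2 and 4, which depend on $K$ only through $m$.

*Step 1: a criterion for small error.* If $n^{-1/4}\le a\le C$, then
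$$
R_k-\sigma+N_0(v_k)\le a\quad\Longrightarrow\quad\|v_k\|^2\le C(a+V).\tag{S.12}
$$
Indeed, Lemma 4(b) and $V\to0$ first give $\|v_k\|\le C$. They then give
$$
c\|v_k\|^2\le(\sigma^2+v_k^\top\Sigma v_k)^{1/2}-\sigma\le Ca+C\sqrt V\|v_k\|.
$$

For $1\le k\le T$ we have $\mu B_k\le\mathcal E_T\le C\kappa b$. Thus (S.2), (S.4) and (S.12) yield
$$
\|v_k\|^2\le C\{(s/k)^{1/3}+\kappa b+V\}.\tag{S.13}
$$
For the upper bound it remains to treat $T\le k\le K$.

*Step 2: the total step length.* We have $h_k\le R_k/(\sqrt n\,p)$. By (S.7) and Lemma 4(d), we also have $h_k\le Cn(R_k-R_{k+1})/(p\lambda^3)$. Since $\sum_{k\ge T}(R_k-R_{k+1})/\sqrt{R_k}\le2\sqrt{R_T}$,
$$
\sum_{T\le k<K}\frac{h_k}{\sqrt{R_k}}\le C\min\Big(\frac K{\sqrt n\,p},\frac n{p\lambda^3}\Big)\le\frac{Cm}p.\tag{S.14}
$$
In particular, $t_k=\sum_{T\le i<k}h_i\le Cm/p$ for $k\le K$.

The same argument shows that $\sum_{k\ge T}h_k<\infty$. For given data the $z_k$ are bounded, so $v_k$ converges by (S.7). Also $R_k\le2\sqrt n\,p\,h_k\to0$. Hence $\hat\beta^\infty$ exists and interpolates. When $K=\infty$, the inequalities below extend to $k=\infty$ by taking limits.

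*Step 3: an energy inequality.* Convexity of $f$ gives, for real $y$ and $z$,
$$
|y|\,|f'(z)|\le z^2f(z)+f(y)-f(z).\tag{S.15}
$$
Sum this over coordinates and use (S.7), the definition of $N_M$, and Lemma 4(c). For $k\ge T$,
$$
N_M(v_{k+1}-v_k)\le(1+Cn^{-1/4})\frac{h_k}n\Big\{S(z_k)+\frac{(4-\gamma M)p}L+C\alpha(u_k)\,p\sqrt{\frac n{mL}}\Big\}.
$$

Let $H_k=R_k-u^\top r_k\in[0,6]$, and let $H$ be the supremum of $H_k$ over $T\le k\le K$. Then $\alpha(u_k)^2\le2H/R_k$. Now sum the last display over steps. The terms containing $S$ telescope by (S.7), and (S.14) controls the other positive terms. Since $R_T-\sigma+N_M(v_T)\le C\kappa b$, we obtain, for $T\le k\le K$,
$$
R_k-\sigma+N_M(v_k)+\frac{\gamma Mp\,t_k}{nL}\le C(\kappa b+V+\sqrt{VH}).\tag{S.16}
$$
The constant does not depend on $M$.

*Step 4: the upper bound.* We have $H_k=R_k-\|\bar\varepsilon\|+n^{-1/2}\xi^\top v_k$. By Lemma 4(a),
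$$
0\le H_k\le R_k-\sigma+N_M(v_k)+C\mu+C\sqrt{e^MV}\|v_k\|.\tag{S.17}
$$
Take $M=0$. By (S.16) and (S.12), $\|v_k\|^2\le C(\kappa b+V+\sqrt{VH})$. By (S.16) and (S.17), $H$ satisfies a bound of the same form. Solving for $H$ gives
$$
H+\sup_{T\le k\le K}\|v_k\|^2\le C(\kappa b+V).\tag{S.18}
$$
With (S.13), this proves the upper bound in (ii). Taking $K=\infty$, for which $V\asymp\lambda^{-4}$, proves (i).

*Step 5: the lower bound.* The lower bound in (ii) is trivial if $V<\kappa b$, so assume $V\ge\kappa b$. Then $m=m_K$ and $K\ge\sqrt n\,m\ge n^{3/2}b\ge2T$. We claim that
$$
t_K\ge cm/p.\tag{S.19}
$$
If $R_K\ge\sigma/2$, this follows from $h_k\ge\sigma/(4\sqrt n\,p)$ for $T\le k<K$.

Suppose instead that $R_K<\sigma/2$. For $|y|\le L$, we have $f((1+L^{-2})y)\le e^{3/2}f(y)$. Apply (S.15) with $(1+L^{-2})y$ in place of $y$, drop the term $-f(z)$, and sum as in Step 3. This gives
$$
(1+L^{-2})N_0(v_K)\le\sigma-R_K+CV+CpLt_K/n.
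$$
By (S.17) and (S.18), $N_0(v_K)\ge\sigma-R_K-CV$. Therefore
$$
\sigma/(2L^2)\le CV+CpLt_K/n.
$$
The function $x\log^{3/2}(p/x)$ increases on $(0,n]$, and $m\le n/\lambda^3$. It follows that $mL^3\le Cn$, that is, $V\le CL^{-4}$. Hence $t_K\ge cn/(pL^3)\ge cm/p$, which proves (S.19).

Combining (S.16)–(S.19) at $k=K$ gives
$$
cMV\le CV+C\sqrt{e^MV}\|v_K\|,
$$
with $c$ and $C$ independent of $M$. Fix $M=(C+1)/c$. Then $\|v_K\|^2\ge C^{-2}e^{-M}V$, which completes (ii).

All $K\ge K^*$ have the same $m$, so they share the same events. Under the hypothesis of (iii), $V\asymp\lambda^{-4}$ exceeds $\kappa b$ for large $n$. Steps 4 and 5 then prove (iii). ∎

### S5. Proof of Theorem 3

Let $\Pi$ be the projection onto the column space of $\mathbb X$.

For sufficiency, we may pass to subsequences and assume that $p/n\to\infty$ or $p/n\to0$. Theorem 2(i) covers the first case. In the second, $\|U\theta_k-\Pi\bar\varepsilon\|^2=R_k^2-\|(I-\Pi)\bar\varepsilon\|^2$ is nonincreasing in $k$. By Lemma 1,
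$$
D_K\le2D_{\min(K,T_0)}+8\|\Pi\bar\varepsilon\|^2\le C\{b+(s/K)^{1/3}\}+O_p(p/n).
$$
With high probability the smallest eigenvalue of $\mathbb X^\top\mathbb X/n$ is at least $\tau_{\min}/2$. Hence $\|v_{K_n}\|\to_p0$.

For necessity, fix $n$ and the data. The largest weight among $j\ge1$ is at least $1/(2\sqrt n\,p)$, so $q_k\ge\|c_k\|_\infty^2/(2\sqrt n\,p)$. By (S.1), $\sum_kq_k<\infty$. Thus $U^\top r_k\to0$, and $\mathbb Xv_k\to\Pi\varepsilon$. This holds for any design with nonzero columns.

We can therefore choose deterministic $K_n\ge ns$ such that $\|\mathbb Xv_{K_n}\|\ge\|\Pi\varepsilon\|/2$ with probability at least $1-1/n$. Suppose $p\asymp n$ along a subsequence. There, with high probability, $\|\Pi\varepsilon\|^2\ge\sigma^2\min(n,p)/2$ and $\|\mathbb X\|_{\rm op}^2\le C(n+p)$. Consequently,
$$
\|v_{K_n}\|^2\ge c\min(p/n,n/p),
$$
which does not tend to zero. ∎
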